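# On Minimal Values of Repeated Vector-Valued Games with Three Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We repeat Kuroiwa's vector-valued game against a non-cooperative opponent, with finite action sets, rational losses and a rational discount factor. Player 1 may randomize and must keep some expected losses nonpositive. With three or more such constraints, the sets of objective vectors that player 1 can guarantee are exactly the sets $C+\mathbf R^k_+$ with $C$ compact, convex and effectively closed. In particular, for one objective the optimal values are exactly the left computably enumerable reals. With at most two constraints, an algorithm approximates the set to any precision, so the number three is best possible.

## 1. Natural Criteria in Repeated Vector-Valued Games

Let $A,B$ be nonempty finite sets, $f:A\times B\to\mathbf Q^k$, $g:A\times B\to\mathbf Q^m$, and $\beta\in(0,1)$ rational. Vectors are ordered coordinatewise, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf 1=(1,\dots,1)$.

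In round $n=0,1,\dots$, player 1 chooses $a_n\in A$, and then player 2, who sees $a_n$, chooses $b_n\in B$. A single round is the game (VG) of Kuroiwa [10]; see also [7]. A strategy assigns a probability distribution on the player's actions to each finite history. For a strategy $x$ of player 1, put

$$F(x)=\Big\{\mathbf E_{x,y}\sum_{n\ge0}\beta^nf(a_n,b_n)\ \Big|\ y\text{ is a strategy of player 2}\Big\},$$

and define $G(x)$ from $g$ in the same way.

**Definition 1.1. ($u$-Inequality, [10])** For nonempty $P,P'\subset\mathbf R^d$, we write $P\le^uP'$ if $P\subset\mathrm{cl}(P'-\mathbf R^d_+)$. We write $P\sim P'$ if also $P'\le^uP$.

This is the criterion proposed in [10] for a non-cooperative player 2. Our problem is

$$\text{(RG)}\qquad u\text{-Minimize}\quad F(x)\qquad\text{subject to}\quad G(x)\le^u\{0\}.$$

**Definition 1.2. (Minimal Solutions & Upper Image)** A feasible $x$ is *$u$-minimal* if $F(x')\le^uF(x)$ with $x'$ feasible implies $F(x')\sim F(x)$. The *upper image* of (RG) is

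$$Z=\{\xi\in\mathbf R^k\mid F(x)\le^u\{\xi\}\text{ for some feasible }x\}.$$

If $k=1$ and (RG) is feasible, $\min Z$ is its *optimal value*.

**Definition 1.3. (Effectively Closed Sets)** A subset of $\mathbf R^k$ is *effectively closed* if its complement is the union of a computably enumerable (c.e.) family of open rational boxes. A real number is *left c.e.* if it is the limit of a computable increasing sequence of rationals.

We ask which sets can be upper images. (RG) is a special turn-based stochastic game with several objectives, and the following results are known for such games.

(i) The vectors that player 1 can guarantee form a convex set, which solves a set-valued Bellman equation and can be approximated [4], [2]. See [9] for simultaneous moves. These approximations perturb the constraints as well as the objectives.

(ii) Feasibility is undecidable if player 1 is not allowed to randomize [4].

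(iii) In stopping games with two criteria, the Pareto curve has finitely many extreme points [3, Theorem 6].

For a randomizing player and more criteria, even the decidability of feasibility is posed as an open question in [2]; see also [6].

Our main result, Theorem 5.1, determines all upper images for $m\ge3$: *they are exactly the sets $C+\mathbf R^k_+$ with $C$ compact, convex and effectively closed.* Moreover, the minimal points of any such $C$ are the $u$-minimal values of some game. For $m\le2$, upper images are computable (Theorem 2.1). A model for this kind of statement is the description of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [8].

## 2. Guarantee Sets of Repeated Games

Let $h:A\times B\to\mathbf Q^d$. A strategy $x$ *guarantees* $u\in\mathbf R^d$ if its expected discounted $h$-loss is at most $u$ against every $y$. Let $V=V(h)$ be the set of all guaranteed vectors. For nonempty $X=X+\mathbf R^d_+$, put

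$$\Phi(X)=\Big\{\sum_a\theta_au_a\ \Big|\ \theta\text{ a distribution on }A,\ \ u_a\in\bigcap_b\big(h(a,b)+\beta X\big)\Big\}.$$

The next proposition is standard, see [4], [9]. Part (iv) is the self-generation principle of [1].

**Proposition 2.1. (Bellman Equation)**

(i) Let $x$ guarantee $u$, with first move $\theta$ and continuations $x_{ab}$. Then $u=\sum_a\theta_au_a$, where $x_{ab}$ guarantees $(u_a-h(a,b))/\beta$ for all $a,b$.

(ii) $V$ is closed and $V=\Phi(V)$.

(iii) If $X+v\subset V\subset X$, then $\Phi^n(X)+\beta^nv\subset V\subset\Phi^n(X)$.

(iv) If $W$ is nonempty and bounded, and $W\subset\Phi(W+\mathbf R^d_+)$, then $W\subset V$.

*Proof.* Let $\bar u(x)$ be the coordinatewise supremum of the expected losses of $x$. With coordinatewise maxima,

$$\bar u(x)=\sum_a\theta_a\max_b\big(h(a,b)+\beta\bar u(x_{ab})\big).$$

Adding $u-\bar u(x)$ to each maximum gives (i). Since $\theta$ and the $x_{ab}$ can be prescribed freely, $V=\Phi(V)$. The map $\bar u$ is continuous on the compact product space of strategies, so $V$ is closed.

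The map $\Phi$ preserves inclusions, and $\Phi(X+v)=\Phi(X)+\beta v$. This gives (iii). In (iv), we have $W\subset V-c\mathbf 1$ for some $c$, hence $W\subset V-\beta^nc\mathbf 1$ for all $n$. ∎

**Proposition 2.2. (Necessary Condition)** Every upper image has the form $C+\mathbf R^k_+$, where $C$ is compact, convex, effectively closed and possibly empty.

*Proof.* Take $h=(g,f)$, so that $Z=\{\xi\mid(0,\xi)\in V\}$. Let $H>0$ be a rational bound for all $|h_i|/(1-\beta)$.

If $X$ is a polytope plus the orthant, then $\Phi(X)=\mathrm{conv}\bigcup_a\bigcap_b(h(a,b)+\beta X)$ has the same form and can be computed from $X$. Apply Proposition 2.1(iii) with $X=-H\mathbf 1+\mathbf R^{m+k}_+$ and $v=2H\mathbf 1$. It shows that $V$ is the intersection of a computable sequence of rational convex polyhedra. Since every $F(x)$ lies in $[-H,H]^k$, we may take $C=Z\cap[-H,H]^k$. ∎

**Theorem 2.1. (At Most Two Constraints)** There is an algorithm which, given (RG) with $m\le2$ and a rational $\epsilon>0$, computes a possibly empty polyhedron $Z'$ with real algebraic data such that $Z'+\epsilon\mathbf 1\subset Z\subset Z'$.

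*Proof.* We may assume $m=2$. Discounting is the same as stopping with probability $1-\beta$ after each round. By result (iii) of Section 1, $U=V(g)$ is therefore a polygon plus $\mathbf R^2_+$.

The contraction argument above shows that $U$ is the only set of this form fixed by the Bellman operator of $g$. As in [3], we find it by trying $1,2,\dots$ vertices with Tarski's decision procedure.

Now apply Proposition 2.1(iii) to $h=(g,f)$ with

$$X=U\times(-H\mathbf 1+\mathbf R^k_+),\qquad v=(0,2H\mathbf 1).$$

The shift $v$ does not affect the constraints. Hence $Z'=\{\xi\mid(0,\xi)\in\Phi^n(X)\}$ works when $2H\beta^n\le\epsilon$. ∎

## 3. Programs with One Real Variable

The first rounds of a discounted game almost determine the loss. To prescribe an upper image, we must therefore record the moves of player 1 as they are made, and examine the record afterwards. Our games will have one real variable for both tasks.

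**Definition 3.1. (Programs)** A *program* has a finite set $S$ of states. Each state has finitely many *rules*, possibly none. A rule is a pair of *calls* $(s_1,\varphi_1),(s_2,\varphi_2)$, where $s_j\in S$ and $\varphi_j$ is a rational affine function with slope $\gamma_j>0$.

A subset of $S\times[0,1]$ is *self-supporting* if, for each of its elements $(s,t)$, some rule of $s$ has both $(s_j,\varphi_j(t))$ in the subset. The state $s$ *accepts* $t$ if $(s,t)$ belongs to a self-supporting set.

We write a rule as $s_1(\varphi_1(t))\wedge s_2(\varphi_2(t))$ and separate rules by $\vee$. A single call stands for that call taken twice. An endless computation inside $[0,1]$ counts as accepting.

Let $D$ be a finite alphabet and $\Pi=\{3,5,7,11\}$, whose product is $1155$. Choose an integer $Q\equiv1\pmod{2310}$ so large that $(Q/2,Q-2]$ contains distinct odd multiples $a_d$ of $1155$, one for each $d\in D$. Put $\psi_d(t)=(t+a_d)/Q$, and define the *code* $t_\sigma$ of a word $\sigma$ by

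$$t_\emptyset=1,\qquad t_{\sigma d}=\psi_d(t_\sigma).$$

The sets $\{1\}$ and $\psi_d([0,1])$, $d\in D$, lie in $(1/2,1]$ at mutual distances at least $1/Q$. Removing the longest common suffix gives

$$|t_\sigma-t_{\sigma'}|\ge Q^{-|\sigma|-1}\qquad(\sigma\ne\sigma').\tag{1}$$

Let $E$ consist of all codes and all infinite sums $\sum_{n\ge1}a_{d_n}Q^{-n}$. The following argument is of the kind used for rational points of Cantor sets, see [12].

**Lemma 3.1.** Let $\varrho$ be a product of integer powers of primes in $\Pi$. If $\varrho t_\sigma\in E$, then $\varrho=1$.

*Proof.* Every code is an integer congruent to $1$ modulo $1155$, divided by a power of $Q$. So the claim holds if $\varrho t_\sigma$ is a code.

Suppose that $z=\varrho t_\sigma$ is an infinite sum. The fractional parts of all $Q^nz$ are again such sums, and they lie in $(1/2,1)$. Replacing $z$ by one of them, we may assume that its denominator has prime factors only in $\Pi$.

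Let $q$ be the denominator of $(Q-1)z$, and put $s_n=(Q^n-1)/(Q-1)$. Each $p\in\Pi$ is odd and divides $Q-1$. By lifting the exponent, $p$ divides $s_n$ exactly as often as it divides $n$. Since $s_n-s_l=Q^ls_{n-l}$, the numbers $s_0,\dots,s_{q-1}$ are distinct modulo $q$.

Thus $Q^nz=z+s_n(Q-1)z$ runs through all of $z+q^{-1}\mathbf Z$ modulo $1$. This set fits in $(1/2,1)$ only if $q=1$. Then $(Q-1)z$ equals the first digit of $z$, which is odd. But $Q-1$ is even and $z$ has an odd denominator, a contradiction. ∎

**Proposition 3.1. (Recognition of Words)** From an enumeration of a set of *forbidden* words over $D$, one can compute a program with a state $\mathsf{Test}$ which accepts $t_\sigma$ if and only if $\sigma$ is not forbidden.

*Proof.* We begin with the following states, where $J\subset\Pi$:

$$\begin{aligned}
\mathsf{One}(t)&=\mathsf{One}(2t-1),&\mathsf{Code}(t)&=\mathsf{One}(t)\vee\bigvee_d\mathsf{Code}(Qt-a_d),\\
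\mathsf{All}(t)&=\mathsf{All}(t),&\mathsf{Half}(t)&=\mathsf{All}(2t-1)\vee\mathsf{Half}(4t),\\
&&\mathsf{Div}_J(t)&=\mathsf{Code}(t)\vee\bigvee_{p\in J}\mathsf{Div}_J(pt).
\end{aligned}$$

Here $\mathsf{One}$ accepts only $1$, $\mathsf{Code}$ accepts exactly $E$, and $\mathsf{Half}$ accepts exactly

$$\mathcal H=\{0\}\cup\bigcup_{n\ge0}4^{-n}[1/2,1].$$

Following Minsky [11], we store counters $n_p\ge0$ as exponents, in $t=t_\sigma\prod_{p\in\Pi}p^{-n_p}$. By Lemma 3.1, $\mathsf{Div}_{\Pi\setminus\{p\}}$ accepts $t$ exactly when $n_p=0$, and $\mathsf{Div}_\Pi$ accepts $pt$ exactly when $n_p>0$.

We can thus translate a counter machine into states. An increment becomes $s(t)=s'(t/p)$. A zero test with decrement becomes

$$s(t)=\big[\mathsf{Div}_{\Pi\setminus\{p\}}(t)\wedge s'(t)\big]\vee\big[\mathsf{Div}_\Pi(pt)\wedge s''(pt)\big].\tag{2}$$

The halting state has no rule. An encoded configuration is then accepted if and only if the machine does not halt from it.

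The machine cannot read $\sigma$, so we compare codes by their size. For $i,j\ge0$, put

$$I_{ij}=\{t\in[1/2,1]\mid t/3^i\notin\mathcal H,\ t/5^j\notin\mathcal H\}.$$

This is a computable finite union of rational intervals. Its two conditions say that $\log_2t$, taken modulo $2$, lies in the open half circles $i\log_23+(0,1)$ and $j\log_25+(0,1)$. Both logarithms are irrational. So we can make the first half circle begin just before a given point and the second end just after it. Hence every code lies in sets $I_{ij}$ of arbitrarily small diameter.

Let $\mathcal R$ be the set of pairs $(i,j)$ such that, for some forbidden $\sigma$, all $t\in I_{ij}$ satisfy $|t-t_\sigma|<Q^{-|\sigma|-1}$. This set is c.e. By (1), a word is forbidden if and only if its code lies in some $I_{ij}$ with $(i,j)\in\mathcal R$.

There is a four-counter machine which halts from $(i,j,0,0)$ exactly when $(i,j)\in\mathcal R$. Indeed, it can compute $2^i3^j$ and then run the two-counter simulation of [11, Chapter 14]. Let $\mathsf{Start}$ be its initial state. Define $\mathsf{Clear}_p$ by (2) with $s=s''=\mathsf{Clear}_p$ and $s'=\mathsf{Half}$. Finally, put

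$$\begin{aligned}
\mathsf{Check}(t)&=\mathsf{Start}(t)\vee\mathsf{Clear}_3(t)\vee\mathsf{Clear}_5(t),\\
\mathsf{Row}(t)&=\mathsf{Check}(t)\wedge\mathsf{Row}(t/5),\\
\mathsf{Test}(t)&=\mathsf{Row}(t)\wedge\mathsf{Test}(t/3).
\end{aligned}$$

Then $\mathsf{Check}$ accepts $t_\sigma3^{-i}5^{-j}$ if and only if $(i,j)\notin\mathcal R$ or $t_\sigma\notin I_{ij}$. The state $\mathsf{Test}$ requires this for all $i,j$. ∎

## 4. Realization of Programs by Games

Put $\chi=\beta^4/2$, and let each rule $r$ of a program carry an *output* $\eta_r\in\mathbf Q^k_+$.

**Definition 4.1. (Weighted Programs & Runs)** The program is *weighted* if rationals $\kappa_s>0$ are given such that the first call of every rule of every state $s$ satisfies

$$\beta^4\gamma_1^2\kappa_{s_1}\ge8\kappa_s.$$

A *run* is a bounded subset of $S\times[0,1]\times\mathbf R^k_+$ with the following property. For each element $(s,t,\xi)$, there are a rule $r$ of $s$ and elements $(s_j,\varphi_j(t),\xi_j)$, $j=1,2$, with $\xi=\eta_r+\chi(\xi_1+\xi_2)$.

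**Proposition 4.1. (Realization)** From a weighted program and a state $s_0$, one can compute a problem (RG) with $m=3$ and $|B|=4$ for which the following hold.

(i) There are sets $Y_s(t)\subset\mathbf R^k_+$, for $s\in S$ and $t\in\mathbf R$, empty for large $|t|$, such that

$$Y_s(t)\subset\mathrm{conv}\bigcup_{r\text{ rule of }s}\Big(\eta_r+\chi\big(Y_{s_1}(\varphi_1(t))+Y_{s_2}(\varphi_2(t))\big)\Big),\tag{3}$$

and $F(x)$ meets $Y_{s_0}(1)$ for every feasible $x$.

(ii) If $(s_0,1,\xi)$ belongs to a run, then $\xi\in Z$.

We shall confine the boundary of $V(g)$ by parabolic cylinders and store $t$ in the position of a contact point. Strict convexity prevents player 1 from blurring $t$ by randomization. Convex position serves a similar purpose in [5]. Two calls are averaged by the Cayley trick, which obtains a Minkowski sum as a section of a convex hull.

*Proof.* **Step 1. Nodes and weight vectors.** We form a directed graph whose nodes include the states. For every rule $r$ of $s$, add nodes $r,r'_j,r''_j$ and arcs

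$$s\to r,\qquad r\to r_j'\to r_j''\to s_j\quad(j=1,2).$$

Put $i(s)=1$, $i(r)=i(r_j')=3$ and $i(r_j'')=2$.

For each rule, choose rationals $\alpha_r\in(1/2,1)$ and $c_1,c_2\in(0,1/4)$ with

$$\kappa_s=\chi\big(c_1\gamma_1^2\kappa_{s_1}+c_2\gamma_2^2\kappa_{s_2}\big).$$

Since the program is weighted, every small $c_2>0$ determines such a $c_1$. Put

$$\kappa_{r_j''}=\beta c_j\gamma_j^2\kappa_{s_j},\qquad\kappa_{r_j'}=\beta\kappa_{r_j''},\qquad\kappa_r=\tfrac\beta2(\kappa_{r_1'}+\kappa_{r_2'}),$$

so that $\kappa_s=\beta\kappa_r$.

Choose rational vectors $o_s\in(1,2)^3$. Choose rationals $\omega_1,\omega_2,\omega_3$ such that $\omega_i\gamma\ne\omega_l\gamma'$ whenever $i\ne l$ and each of $\gamma,\gamma'$ is $1$ or a slope of the program. For a parameter $\epsilon$, define affine maps $\mathbf R\to\mathbf R^3$ by

$$\lambda_{s,i}(t)=o_{s,i}(1+\epsilon\omega_it),\qquad\mu_j(t)=c_j\lambda_{s_j}(\varphi_j(t)),$$

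$$\lambda_r=(\lambda_{s,1},\lambda_{s,2},\alpha_r\lambda_{s,3}),\quad\lambda_{r_j'}=(\lambda_{s,1},\lambda_{s,2},\mu_{j,3}),\quad\lambda_{r_j''}=(\lambda_{s,1},\mu_{j,2},\mu_{j,3}).$$

Every arc $\nu\to\nu'$ then satisfies

$$\lambda_\nu(t)=c\,\lambda_{\nu'}(\varphi(t))+\rho(t)\,\mathbf e_{i(\nu')}\tag{4}$$

for a scalar function $\rho$. Here $(c,\varphi)=(c_j,\varphi_j)$ on the arc $r_j''\to s_j$, and $(c,\varphi)=(1,\mathrm{id})$ on the other arcs. We write $\gamma$ for the slope of $\varphi$. Note that $\kappa_\nu=\beta c\gamma^2\kappa_{\nu'}$ unless $\nu$ is a rule.

For $\epsilon=0$, each $\lambda_\nu$ is a constant positive vector $o_\nu$, and each $\rho$ is a positive constant. The ratios $o_{\nu,3}/o_{\nu,1}$ are distinct rational functions of the free parameters $o_s,\alpha_r,c_2$, except for the pairs $r_j',r_j''$. These pairs differ in $o_{\nu,2}/o_{\nu,1}$. So we may choose the parameters such that no two $o_\nu$ are parallel. Rational approximations $v_\nu$ of $-o_\nu/\|o_\nu\|_2$ then satisfy

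$$o_\nu\cdot(v_{\tilde\nu}-v_\nu)>0\qquad(\tilde\nu\ne\nu).$$

**Step 2. Contact points and constants.** By the choice of the $\omega_i$, the coefficients of any two coordinates of $\lambda_\nu$ have determinant $\epsilon(c_0+O(\epsilon))$ with $c_0\ne0$. Let $\epsilon>0$ be small. For each $i$, every affine function of $\tau$ can then be written as $\lambda_\nu(\tau)\cdot p$ with a unique $p$ satisfying $p_i=0$. If its coefficients are bounded, $\|p\|_\infty=O(1/\epsilon)$. We define:

- $n_\nu$, the vector orthogonal to all $\lambda_\nu(\tau)$ with third coordinate $1$;
- $p_\nu(t)$, the vector with $i(\nu)$th coordinate $0$ and $\lambda_\nu(\tau)\cdot p_\nu(t)=\kappa_\nu(t^2-2t\tau)$ for all $\tau$;
- for each arc $\nu\to\nu'$, the vector $q$ with $q_3=0$ and $\lambda_\nu(\tau)\cdot q=\beta c\kappa_{\nu'}(\varphi(\tau)^2-\gamma^2\tau^2)$ for all $\tau$.

Note that $q=0$ when $\varphi=\mathrm{id}$.

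Let $L=O(1/\epsilon)$ be a rational bound for all $\|p_\nu(t)\|_\infty$ with $t\in[0,1]$. Put $R=\epsilon^{-2/3}$ and $T=\epsilon^{-3/4}$. As $\epsilon\to0$, we have $\epsilon T\to0$, $R/T\to0$ and $L/R^2\to0$. So we can fix a rational $\epsilon\in(0,1)$ such that every $\varphi$ maps $[-R,R]$ into $[-T,T]$ and, for $|t|\le T$,

$$\lambda_{\nu,i}(t)>0,\qquad\rho(t)>0,\qquad\lambda_\nu(t)\cdot(v_{\tilde\nu}-v_\nu)>0\quad(\tilde\nu\ne\nu),\tag{5}$$

$$\kappa_sR^2>L\,\lambda_s(t)\cdot\mathbf 1\qquad(s\in S).\tag{6}$$

Take a rational $N\ge2L+\max\|q\|_\infty$. For rules, put

$$\hat\lambda_r(t)=\lambda_r(t)+\frac{\beta(\kappa_{r_1'}-\kappa_{r_2'})t^2}{2N}\,\mathbf e_3,$$

and for other nodes put $\hat\lambda_\nu=\lambda_\nu$. All arcs into or out of a rule have $i(\nu')=3$. Hence (4) holds for the $\hat\lambda_\nu$, with new functions $\hat\rho$. We take $N$ so large that (5) holds for $\hat\lambda_\nu$ and $\hat\rho$.

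**Step 3. The game.** Put $P_\nu=Mv_\nu$, with a rational $M$ chosen below, and

$$\Delta_\nu(t,u)=\hat\lambda_\nu(t)\cdot(u-P_\nu)+\kappa_\nu t^2.$$

An arc which does not start at a rule gives player 1 two actions, with signs $+$ and $-$. The arc $r\to r_1'$ gives one action with sign $+$, and $r\to r_2'$ gives one with sign $-$. For an action $a$ on $\nu\to\nu'$, put

$$z_a=P_\nu+q\pm Nn_\nu,\qquad\ell_a=z_a-L(\mathbf 1-\mathbf e_{i(\nu')}).$$

There are three further actions $a^j$, $j=1,2,3$, with

$$\ell_{a^j}=w^j:=L''(\mathbf 1-\mathbf e_j)-L'\mathbf e_j.$$

We choose positive rationals $M$, $L'$ and $L''$, in this order, so large that $\ell_a\ge-L'\mathbf 1$ for all $a$ and

$$\Delta_\nu(t,u)>0\quad\text{if }|t|\le T,\ u\ge\ell_a,\text{ and }a\text{ is not on an arc leaving }\nu.\tag{7}$$

This is possible by (5). Indeed, for an action leaving $\tilde\nu\ne\nu$, we have $\Delta_\nu(t,\ell_a)=M\hat\lambda_\nu(t)\cdot(v_{\tilde\nu}-v_\nu)+O(1)$. For $a^j$, the same quantity tends to $+\infty$ with $L''$, uniformly in $t$.

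Let $B=\{0,1,2,3\}$, and define

$$g(a,j)=\ell_a-\beta w^j\quad(j=1,2,3),\qquad g(a,0)=z_a-\beta P_{\nu'},$$

except that $g(a^j,0)=g(a^j,1)$. Let $f(a,b)=\eta_r$ if $a$ is on the arc $s\to r$, and $f(a,b)=0$ otherwise.

The constraint function of (RG) is $g-(1-\beta)u^0$, where $u^0=P_{s_0}+p_{s_0}(1)$. Thus $x$ is feasible exactly when it guarantees $u^0$ for $g$. All requirements on the rational parameters are decidable by Tarski's procedure, so they can be found by search.

**Step 4. Proof of (i).** Here guarantees refer to $g$. If player 2 always answers $j\in\{1,2,3\}$, the $j$th loss is at least $-(1-\beta)L'$ in each round. So $V(g)\subset-L'\mathbf 1+\mathbf R^3_+$.

Let $x$ guarantee $u$, and write $u=\sum\theta_au_a$ as in Proposition 2.1(i). The answers $1,2,3$ show that $u_a\ge\ell_a$. If $a$ is on $\nu\to\nu'$, the answer $0$ shows that

$$u_a-z_a=\beta(u_a'-P_{\nu'}),\qquad\text{where }x_{a0}\text{ guarantees }u_a'.$$

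The definitions of $q$ and $\hat\lambda_r$ give $\Delta_\nu(t,z_a)=\beta c\kappa_{\nu'}\varphi(t)^2$. Together with (4), this yields

$$\Delta_\nu(t,u_a)=\beta c\,\Delta_{\nu'}(\varphi(t),u_a')+\hat\rho(t)\,(u_a-z_a)_{i(\nu')}.\tag{8}$$

The last term is nonnegative for $|t|\le T$, because $u_a\ge\ell_a$.

Say that $t$ is *in range* for $\nu$ if $|t|\le T$ when $\nu$ is a state, and $|t|\le R$ otherwise. For such $t$, each action $a$ falls under one of three cases.

- The action does not leave $\nu$. Then $\Delta_\nu(t,u_a)>0$ by (7).
- It leaves $\nu$, and $|t|>R$. Then $\nu$ is a state and $q=0$, so $\Delta_\nu(t,u_a)>0$ by (6).
- It leaves $\nu$, and $|t|\le R$. Then (8) applies, and $\varphi(t)$ is in range for $\nu'$.

Let $\Delta^*$ be the infimum of $\Delta_\nu(t,u)$ over all $\nu$, all $t$ in range and all $u\in V(g)$. It is finite. Since $\Delta_\nu$ is affine in $u$ and $c\le1$, the three cases give $\Delta^*\ge\min\{0,\beta\Delta^*\}$. Hence $\Delta^*\ge0$.

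Call $(x,u)$ *tight at* $(\nu,t)$ if $x$ guarantees $u$, $t$ is in range, and $\Delta_\nu(t,u)=0$. If $\nu$ is a rule, we also require $u_3=P_{\nu,3}$.

For a tight pair, every action with $\theta_a>0$ falls under the third case, and both terms on the right of (8) vanish. Therefore $(x_{a0},u_a')$ is tight at $(\nu',\varphi(t))$. If $\nu$ is a rule, we also obtain

$$0=u_3-P_{\nu,3}=\sum_a\theta_a(z_a-P_\nu)_3=N(\theta_+-\theta_-).$$

So its two actions have probability $1/2$ each.

Let $\xi(x)\in F(x)$ be the expected discounted $f$-loss when player 2 always answers $0$. It satisfies

$$\xi(x)=\sum_a\theta_a\big(f(a,0)+\beta\xi(x_{a0})\big).$$

Let $Y_s(t)$ be the set of $\xi(x)$ over all pairs $(x,u)$ tight at $(s,t)$. Following four consecutive arcs gives (3). Finally, if $x$ is feasible, then $(x,u^0)$ is tight at $(s_0,1)$.

**Step 5. Proof of (ii).** For each element $(s,t,\xi)$ of the run, take $r,\xi_1,\xi_2$ as in Definition 4.1. Add the triples

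$$\big(r,t,\tfrac{\beta^3}2(\xi_1+\xi_2)\big),\qquad(r_j',t,\beta^2\xi_j),\qquad(r_j'',t,\beta\xi_j).$$

Let $W$ consist of the points $(P_\nu+p_\nu(t),\xi)$ for all old and new triples $(\nu,t,\xi)$, and of the three points $(w^j,0)$. It is bounded. By Proposition 2.1(iv) for $h=(g,f)$, it suffices to show that $W\subset\Phi(W+\mathbf R^{3+k}_+)$.

For $(w^j,0)$ we use the action $a^j$. Next, let a triple $(\nu,t,\xi)$ have a successor $(\nu',\varphi(t),\xi')$. For an action $a$ on that arc, put

$$u_a=z_a+\beta p_{\nu'}(\varphi(t)),\qquad\xi_a=f(a,0)+\beta\xi'.$$

Then $(u_a,\xi_a)\in h(a,0)+\beta W$. Also $u_a\ge\ell_a$ and $\xi'\ge0$, so $(u_a,\xi_a)\ge h(a,j)+\beta(w^j,0)$ for $j=1,2,3$.

Suppose that $\nu$ is not a rule. Then $\xi_a=\xi$, and (4) gives

$$\lambda_\nu(\tau)\cdot\big(q+\beta p_{\nu'}(\varphi(t))\big)=\beta c\kappa_{\nu'}\big((\varphi(t)-\varphi(\tau))^2-\gamma^2\tau^2\big)=\kappa_\nu(t^2-2t\tau).$$

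Hence $p_\nu(t)-q-\beta p_{\nu'}(\varphi(t))$ is a multiple of $n_\nu$. The factor is its third coordinate, whose absolute value is at most $N$. So $P_\nu+p_\nu(t)$ is a convex combination of the two points $u_a$ of this arc.

Suppose that $\nu=r$ is a rule. The vector $\frac\beta2(p_{r_1'}(t)+p_{r_2'}(t))$ satisfies the conditions defining $p_r(t)$. So $(P_r+p_r(t),\xi)$ is the midpoint of the points $(u_a,\xi_a)$ of the two arcs leaving $r$. ∎

## 5. Representation Theorem for Upper Images

We write $\operatorname{Min}C$ for the set of minimal points of $C$.

**Theorem 5.1. (Representation)** Fix a rational $\beta\in(0,1)$, $k\ge1$ and $m\ge3$. For $Z\subset\mathbf R^k$, the following are equivalent:

(a) $Z$ is the upper image of a problem (RG) with discount factor $\beta$ and $m$ constraints;

(b) $Z=C+\mathbf R^k_+$ for a possibly empty, compact, convex and effectively closed set $C$.

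If (b) holds, a game with $|B|=4$ can be computed from a rational bound for $C$ and an enumeration of its complement. In this game, a feasible $x$ is $u$-minimal if and only if $F(x)\sim\{\xi\}$ for some $\xi\in\operatorname{Min}C$, and every $\xi\in\operatorname{Min}C$ occurs.

*Proof.* Proposition 2.2 shows that (a) implies (b). For the converse we may take $m=3$, since zero constraints can be added. By a positive rescaling and a translation of $f$, we may assume $C\subset[0,1]^k$.

*The program.* Put $\zeta=\chi^2$, take an integer $n_0\ge1/\zeta$, and let

$$D=\{0,1/n_0,\dots,(n_0-1)/n_0\}^k.$$

Call a word $d_0\cdots d_{n-1}$ forbidden if the box $\sum_{i<n}\zeta^id_i+\zeta^n[0,1]^k$ misses $C$. By compactness of the box, the forbidden words can be enumerated. To the program of Proposition 3.1 we add the state

$$\mathsf{Rec}(t)=\bigvee_{d\in D}\big[\mathsf{Test}(\psi_d(t))\wedge\mathsf{Rec}(\psi_d(t))\big],$$

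whose rule $d$ has output $d$. All other outputs are $0$. Call this the original program.

To make it weighted, take an integer $n_1>1$ with $\beta^4n_1^2\ge8$. Replace each call to a state $s$ by a call to a new state $\bar s$, and add

$$\bar s(t)=\mathsf{Top}(t)\wedge s(t),\qquad\mathsf{Top}(t)=\bigvee_{l=0}^{n_1-1}\mathsf{Top}(n_1t-l).$$

We may take $\kappa_{\mathsf{Top}}=1$, $\kappa_{\bar s}=\beta^4/8$ and $\kappa_s=\beta^8\gamma_0^2/64$, where $\gamma_0$ is the least slope. Apply Proposition 4.1 with $s_0=\mathsf{Rec}$.

*Every feasible $x$ has a point of $C+\mathbf R^k_+$ in $F(x)$.* If $t\notin[0,1]$, every sequence of calls of $\mathsf{Top}$ from $t$ is unbounded. So $Y_{\mathsf{Top}}(t)=\emptyset$ by (3). It follows from (3) that $\{(s,t)\mid Y_{\bar s}(t)\ne\emptyset\}$ is self-supporting in the original program. Applying (3) twice and using Proposition 3.1, we get

$$Y_{\mathsf{Rec}}(t_\sigma)\subset\mathbf R^k_++\mathrm{conv}\bigcup_{\sigma d\text{ not forbidden}}\big(d+\zeta Y_{\mathsf{Rec}}(t_{\sigma d})\big).$$

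Iterate this $n$ times from the empty word. Since $C$ is convex, $Y_{\mathsf{Rec}}(1)\subset C-\zeta^n\mathbf 1+\mathbf R^k_+$. Since $C$ is compact, letting $n\to\infty$ gives $Y_{\mathsf{Rec}}(1)\subset C+\mathbf R^k_+$. The claim follows from Proposition 4.1(i).

*Every $\xi\in C$ belongs to the upper image.* Put $\xi_0=\xi$. As $1/n_0\le\zeta$, we can write successively

$$\xi_n=d_n+\zeta\xi_{n+1},\qquad d_n\in D,\quad\xi_{n+1}\in[0,1]^k.$$

No word $d_0\cdots d_{n-1}$ is forbidden, because its box contains $\xi$. Let $t_n$ be its code. The following triples form a run:

- $(\mathsf{Rec},t_n,\xi_n)$ and $(\overline{\mathsf{Rec}},t_n,\chi\xi_n)$ for $n\ge0$;
- $(\mathsf{Top},t,0)$ for $t\in[0,1]$;
- $(s,t,0)$ and $(\bar s,t,0)$ whenever $s\ne\mathsf{Rec}$ accepts $t$ in the original program.

Proposition 4.1(ii) gives the claim. The two claims show that the upper image is $C+\mathbf R^k_+$.

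*Minimal solutions.* Let $\xi\in\operatorname{Min}C$. There is a feasible $x$ with $F(x)\le^u\{\xi\}$. For every such $x$, the first claim forces $\xi\in F(x)$, so $F(x)\sim\{\xi\}$. Hence all these strategies are $u$-minimal.

Conversely, let $x$ be $u$-minimal. By the first claim, some $\xi\in\operatorname{Min}C$ lies below a point of $F(x)$. By the second, there is a feasible $x'$ with $F(x')\le^u\{\xi\}\le^uF(x)$. Minimality gives $F(x)\sim\{\xi\}$. ∎

**Corollary 5.1. (Optimal Values)** Fix a rational $\beta\in(0,1)$, and let $k=1$ and $m=3$.

(i) The optimal values of feasible problems (RG) are exactly the left c.e. reals.

(ii) No algorithm distinguishes the feasible problems with optimal value $0$ from those with optimal value $1$.

(iii) Feasibility is undecidable.

*Proof.* For rational $H\ge\alpha$, the interval $[\alpha,H]$ is effectively closed exactly when $\alpha$ is left c.e. This gives (i). Given a Turing machine, let $C=[0,1]$ if it never halts. If it halts, let $C=\{1\}$ for (ii) and $C=\emptyset$ for (iii). The complement of $C$ can be enumerated uniformly from the machine. ∎

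Some left c.e. reals are not computable. By Theorem 2.1, the equivalence in Theorem 5.1 therefore fails for $m\le2$. When the optimal value is not computable, no optimal strategy is computable, since the worst loss of a computable strategy can be approximated by truncating the game.

**Corollary 5.2. (Reachability Games)** There is a finite stopping turn-based stochastic game, with rational probabilities and four absorbing targets, which has the following property. Subject to certain rational lower bounds for three targets, the greatest probability of the fourth that a randomizing player 1 can guarantee is not computable.

*Proof.* Take $h=(g,f)$ from Corollary 5.1(i) with a noncomputable value, and a rational $H>\max|h_i|$. After $(a,b)$, start a new round with probability $\beta$. Move to target $i$ with probability $(1-\beta)(H-h_i(a,b))/(8H)$, and move to a sink otherwise. If $u_i$ is the expected discounted $h_i$-loss, then target $i$ is reached with probability $1/8-(1-\beta)u_i/(8H)$. ∎

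**Remark 5.1.** Theorem 5.1 concerns exact constraints. By Step 4, the games constructed here have no strategy satisfying all constraints strictly. This is unavoidable for noncomputable upper images: mixing with a strictly feasible strategy turns the approximations of $V$ in Proposition 2.2 into approximations of $Z$. The theorem does not characterize the upper images of strictly feasible problems, nor the whole family of sets $F(x)$ of a general game.

## References

1. D. Abreu, D. Pearce, and E. Stacchetti, Toward a Theory of Discounted Repeated Games with Imperfect Monitoring, *Econometrica* **58** (1990), 1041–1063.

2. P. Ashok, K. Chatterjee, J. Křetínský, M. Weininger, and T. Winkler, Approximating Values of Generalized-Reachability Stochastic Games, *Proc. LICS 2020*; arXiv:1908.05106.

3. R. Brenguier and V. Forejt, Decidability Results for Multi-objective Stochastic Games, *Proc. ATVA 2016*; arXiv:1605.03811.

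4. T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche, On Stochastic Games with Multiple Objectives, *Proc. MFCS 2013*, Lecture Notes in Comput. Sci. **8087**, 266–277.

5. M. Chodil and A. Kučera, The General and Finite Satisfiability Problems for PCTL are Undecidable, arXiv:2404.10648.

6. M. Graf, A. Lin, and R. Majumdar, Solving Qualitative Multi-Objective Stochastic Games, arXiv:2602.12927.

7. A. H. Hamel, Two-Stage Decision Making with Set Relations, arXiv:2611.37795.

8. M. Hochman and T. Meyerovitch, A Characterization of the Entropies of Multidimensional Shifts of Finite Type, *Ann. of Math.* **171** (2010), 2011–2038.

9. V. Kamble, P. Loiseau, and J. Walrand, An Approximate Dynamic Programming Approach to Adversarial Online Learning, arXiv:1603.04981.

10. D. Kuroiwa, On Natural Criteria in Set-Valued Optimization, *RIMS Kôkyûroku* **1048** (1998), 86–92.

11. M. L. Minsky, "Computation: Finite and Infinite Machines," Prentice-Hall, Englewood Cliffs, 1967.

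12. C. R. Wall, Terminating Decimals in the Cantor Ternary Set, *Fibonacci Quart.* **28** (1990), 98–101.
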